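\documentclass[authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\mmpp}{\mathit{MMPP}}
\newcommand{\map}{\mathit{MAP}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{Identifiability of bivariate Markov modulated Poisson processes from the law of a single failure record}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bivariate Markov modulated Poisson process ($\mmpp$) describes the times and distances between failures of a system driven by a hidden Markov chain. With two states, its parameters are known to be determined by the law of the whole sequence of failures. This paper shows that the law of a single time--distance pair is enough, for all parameter values. With any number $m\ge3$ of states, the law of one pair determines almost every model up to time reversal, and the sign of one lagged statistic removes this ambiguity. No such result holds in one dimension. A criterion for identifiability from $2m-1$ consecutive failures is also proved. It applies in any dimension, to arbitrary sojourn distributions and to processes that change state at failures, and it is necessary as well as sufficient when the transition probabilities are positive. As a consequence, the bivariate two-state $\mmpp$ is characterized by finitely many moments, which answers an open question.
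\end{abstract}
\end{frontmatter}

\section*{List of acronyms}
\begin{itemize}
\item \textbf{BVE}: Marshall--Olkin bivariate exponential distribution
\item $\map$: Markovian arrival process
\item $\mmpp$: Markov modulated Poisson process
\item $\mmpp_m$: $\mmpp$ with $m$ states
\end{itemize}

\section{Introduction}

The wear of a vehicle is commonly recorded on two scales, age and mileage, see for example \citet{pievatolo}. The two measurements are correlated with each other, and often also with those taken at earlier failures. To capture both effects in a dataset of train door failures, \citet{yera21} introduced a bivariate $\mmpp_2$, in which every visit to a hidden state adds a Marshall--Olkin vector to the accumulated time and distance. Another multidimensional extension of the $\map$ is studied by \citet{blume}. Since the states are not observed, the parameters of such a model can be interpreted only if the law of the data determines them.

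In one dimension this question has received much attention. An $\mmpp$ with distinct failure rates is identifiable \citep{ryden}, and the batch version is treated by \citet{yera19}. The $\map$ is not identifiable, even with two states \citep{ramirez}, although non-redundant $\map$s can be described by moments \citep{telek}. A single inter-failure time is much less informative than the whole sequence. Its law is of phase type and has at most $2m-1$ free parameters, against $m^2$ for the $\mmpp_m$. Accordingly, the inversion results of \citet{radulescu} concern chains with only $2m-1$ transition rates. Recently, \citet{pemmasani} showed that the law of the occupation times of all $m$ states determines an irreducible Markov chain up to certain time reversals, and related this problem to principal minors. That work is the closest in spirit to Theorem \ref{th:generic} below, but its observation has one coordinate per state, whereas ours has two coordinates whatever the value of $m$.

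For the bivariate $\mmpp$, the only result known to us is Theorem 1 of \citet{yera21}. It states that two-state representations which give the same law to the first $n$ time--distance pairs, for every $n$, agree up to a swap of the states.

The present paper improves that theorem in three ways. First, $n=1$ is shown to suffice for every two-state model. Second, for any number of states, the law of one pair determines all $m^2+2m$ parameters of almost every model up to time reversal, and $n=2$ determines them completely. Third, we give an explicit identifiability criterion that requires neither Marshall--Olkin sojourns, nor two dimensions, nor the $\mmpp$ structure. It shows in particular that a bivariate $\map$ can be identifiable when its marginal processes are not.

Section \ref{sec:model} defines the process and states the three theorems. Section \ref{sec:moments} draws their consequences for inference by moments, and Section \ref{sec:concl} lists some open questions. The theorems are proved in the appendices.

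\section{A multivariate Markov modulated Poisson process with $m$ states}\label{sec:model}

Section \ref{sec:prelim} collects the properties of the BVE that will be needed, and Section \ref{sec:process} describes the process. Identifiability from one failure and from several failures is addressed in Sections \ref{sec:one} and \ref{sec:several}.

\subsection{Preliminaries}\label{sec:prelim}

The BVE of \citet{marshall} with parameters $\lambda_1,\lambda_2>0$ and $\lambda_3\ge0$ has survival function $\exp\{-\lambda_1x-\lambda_2y-\lambda_3\max(x,y)\}$. Put
\[
p=\lambda_1+\lambda_3,\qquad q=\lambda_2+\lambda_3,\qquad \ell=\lambda_1+\lambda_2+\lambda_3 .
\]
Thus $p$ and $q$ are the marginal rates, and $(p,q,\ell)$ is an equivalent parameterization. Conditioning on the first shock gives the Laplace transform
\begin{equation}\label{eq:L}
L(s,t)=\frac{1}{\ell+s+t}\left(\lambda_3+\frac{\lambda_1q}{q+t}+\frac{\lambda_2p}{p+s}\right)=\frac{N(s,t)}{D(s,t)},
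\end{equation}
where
\[
N=pq(\ell+s+t)+\lambda_3st,\qquad D=(p+s)(q+t)(\ell+s+t).
\]
Rational transforms will be regarded as rational functions on the whole plane. From \eqref{eq:L},
\begin{equation}\label{eq:limL}
\lim_{s\to\infty}sL=\lambda_3+\frac{\lambda_1q}{q+t},\qquad
\lim_{t\to\infty}tL=\lambda_3+\frac{\lambda_2p}{p+s},
\end{equation}
and
\begin{equation}\label{eq:N}
\begin{gathered}
N(-p,t)=\lambda_2p(q+t),\qquad N(s,-q)=\lambda_1q(p+s),\\
N=\lambda_3st\quad\text{on the line } s+t=-\ell .
\end{gathered}
\end{equation}
In particular, $N$ does not vanish identically on any vertical line, and the following holds.
\begin{itemize}
\item[(Z)] The function $1/L$ is regular and equal to zero at every point of the lines $s=-p$ and $t=-q$, except possibly at $(-p,-q)$.
\end{itemize}

\subsection{The process and its matrix representation}\label{sec:process}

A \emph{representation} $\R=\{F_1,\dots,F_m;A,B\}$ consists of distributions $F_i$ on $[0,\infty)^d$, none of them concentrated at the origin, and nonnegative $m\times m$ matrices $A=(a_{ij})$ and $B=(b_{ij})$. It is assumed that $a_{ii}=0$, that $B\neq0$, and that $A+B$ is stochastic and irreducible.

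Each visit to state $i$ contributes an independent vector with law $F_i$. The process then moves to state $j$, without a failure with probability $a_{ij}$, or with a failure with probability $b_{ij}$. The $n$-th record $X_n$ is the sum of the contributions made between failures $n-1$ and $n$. For $d=2$ we write $X_n=(T_n,K_n)$, for time and distance.

Let $e$ be a column of ones, $\pi$ the stationary vector of $A+B$, and $\nu=\pi Be$. The initial state has law $\phi=\pi B/\nu$. Let $L_i$ be the Laplace transform of $F_i$, and define
\[
z_i=1/L_i,\qquad Z=\diag(z_1,\dots,z_m),\qquad G(\theta)=(Z(\theta)-A)^{-1}B .
\]
Since $G=\sum_{k\ge0}(Z^{-1}A)^kZ^{-1}B$ sums over the paths that lead to the next failure,
\begin{equation}\label{eq:joint}
E\exp\Big(-\sum_{j=1}^n\theta_j\cdot X_j\Big)=\phi\,G(\theta_1)\cdots G(\theta_n)\,e,\qquad \theta_j\in[0,\infty)^d .
\end{equation}
A row vector $u$ is invariant for $G(0)$ if and only if $u(I-A)^{-1}$ is invariant for $A+B$. Hence $\phi$ is the unique stationary vector of $G(0)$, and $\phi(I-A)^{-1}=\pi/\nu$.

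\begin{definition}
A \emph{bivariate $\map_m$} is a representation in which every $F_i$ is a BVE, with parameters denoted by $\lambda_{i1},\lambda_{i2},\lambda_{i3}$ or $p_i,q_i,\ell_i$. It is a \emph{bivariate $\mmpp_m$} if, in addition, $B$ is diagonal.
\end{definition}

When $B$ is diagonal we write $B=C=\diag(c_1,\dots,c_m)$ and $c=Ce=(I-A)e$. The model of \citet{yera21} is the bivariate $\mmpp_2$ with $a=a_{12}$ and $b=a_{21}$. Our assumptions then read $0<a,b\le1$ and $ab<1$, that is, both states are recurrent and failures do occur.

\begin{definition}
Two representations are \emph{$n$-equivalent} if they give the same law to $(X_1,\dots,X_n)$, and \emph{equivalent} if this holds for all $n$. A \emph{relabelling} of $\R$ is a representation obtained from $\R$ by permuting its states.
\end{definition}

Quantities attached to a second representation $\tilde\R$ carry a tilde.

For a bivariate $\mmpp_m$, the transform of $(T_1,K_1)$ is $f=\phi(Z-A)^{-1}c$. Put $\alpha_i=\phi_ic_i$. Paths with two or more visits contribute $O(s^{-2})$ to $f$ as $s\to\infty$, and likewise in $t$. Therefore \eqref{eq:limL} gives
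\begin{equation}\label{eq:limf}
\lim_{s\to\infty}sf=\sum_i\alpha_i\Big(\lambda_{i3}+\frac{\lambda_{i1}q_i}{q_i+t}\Big),\quad
\lim_{t\to\infty}tf=\sum_i\alpha_i\Big(\lambda_{i3}+\frac{\lambda_{i2}p_i}{p_i+s}\Big).
\end{equation}
Writing $L_i=N_i/D_i$, Cramer's rule also gives
\begin{equation}\label{eq:PQ}
f=Q/P,\qquad P=\det\big(\diag(D_i)-\diag(N_i)A\big)=\det(Z-A)\prod_iN_i .
\end{equation}
Here $Q$ is a polynomial of degree at most $3m-1$. The polynomial $P$ has degree $3m$ and leading form $(st(s+t))^m$, and $P(0,0)\ne0$.

\subsection{Identifiability from one failure}\label{sec:one}

\begin{theorem}\label{th:two}
If two bivariate $\mmpp_2$s give the same law to $(T_1,K_1)$, then one is a relabelling of the other.
\end{theorem}

The proof is in \ref{ap:two}. Theorem \ref{th:two} contains Theorem 1 of \citet{yera21}. The argument given there applies the theorem of \citet{ryden} to each marginal process, which is not possible when that marginal is Poisson, and then conditions on the hidden path. Neither step is used here.

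With more states a new ambiguity appears. Let $\Pi=\diag(\pi)$. The \emph{time reversal} $\R^*$ of a bivariate $\mmpp_m$ is obtained by replacing $A$ with $A^*=\Pi^{-1}A^{\top}\Pi$. It has the same $\pi$, $C$ and $\phi$, and $G^*=(\Pi C)^{-1}G^{\top}\Pi C$. By \eqref{eq:joint}, the law of $(X_1,\dots,X_n)$ under $\R^*$ is that of $(X_n,\dots,X_1)$ under $\R$. So $\R$ and $\R^*$ are always $1$-equivalent. They coincide when $m=2$.

A bivariate $\mmpp_m$ is called \emph{generic} if its $m^2+2m$ parameters $p_i,q_i,\ell_i$ and $a_{ij}$ ($i\ne j$) are algebraically independent over $\mathbb Q$. The non-generic parameters lie in a countable union of hypersurfaces, so they have Lebesgue measure zero. In a generic model all the $\lambda_{i3}$, $c_i$ and $a_{ij}$ ($i\neq j$) are positive.

\begin{theorem}\label{th:generic}
Let $\R$ be a generic bivariate $\mmpp_m$ with $m\ge3$.
\begin{enumerate}
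\item[(i)] Any bivariate $\mmpp$ with at most $m$ states, generic or not, that gives the same law to $(T_1,K_1)$ is a relabelling of $\R$ or of $\R^*$.
\item[(ii)] The number $E(T_1K_2)-E(K_1T_2)$ is nonzero and has opposite signs under $\R$ and $\R^*$.
\end{enumerate}
In particular, $n=2$ is the least number of consecutive failures whose law identifies $\R$ within this class.
\end{theorem}

The proof is in \ref{ap:generic}.

\begin{remark}
Some parameter values must be excluded in Theorem \ref{th:generic}. If all the $F_i$ equal a fixed BVE, then $f=\phi(z_1I-A)^{-1}c$ is described by $2m-1$ coefficients that depend continuously on $A$. For $m\ge3$ we have $2m-1<m^2-m$, so $A\mapsto f$ is not injective on any open set.
\end{remark}

\subsection{Identifiability from consecutive failures}\label{sec:several}

If a longer stretch of the process is available, genericity can be replaced by an explicit condition, and the parametric assumptions can be dropped. Put $\psi_i=z_i-1$. It is well known that replacing $F_i$ by the law of a geometric sum of independent copies, with a mean of $r\ge1$ terms, multiplies $\psi_i$ by $r$. Thus $\psi_i$ and $\psi_j$ are proportional exactly when one of $F_i,F_j$ is a geometric compound of the other.

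\begin{theorem}\label{th:general}
Let $\R$ be a representation with $m$ states, in any dimension and with any sojourn distributions, such that $B$ is invertible.
\begin{enumerate}
\item[(i)] If no two of the $\psi_i$ are proportional, then every representation with at most $m$ states that is $(2m-1)$-equivalent to $\R$ is a relabelling of $\R$.
\item[(ii)] If $B$ is diagonal and the functions $\psi_i/c_i$ are pairwise distinct, the same holds among representations with diagonal $\tilde B$.
\item[(iii)] Suppose that $a_{ij}>0$ for all $i\ne j$. If $B$ has positive entries and two of the $\psi_i$ are proportional, then infinitely many representations with the same $F_1,\dots,F_m$ are equivalent to $\R$. The same is true, with $\tilde B=B$, if $B$ is diagonal, $m\ge3$ and two of the $\psi_i/c_i$ coincide.
\end{enumerate}
\end{theorem}

The proof is in \ref{ap:general}. For univariate exponential sojourns with rates $\gamma_i$ we have $\psi_i(s)=s/\gamma_i$. Then (ii) is the distinct rates condition of \citet{ryden}, while (iii) reflects the lack of identifiability of the $\map$. The BVE behaves differently.

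\begin{corollary}\label{co:bve}
A bivariate $\map_m$ satisfies the condition in (i) if and only if the $F_i$ are pairwise distinct. A bivariate $\mmpp_m$ with all $c_i>0$ satisfies the condition in (ii) if and only if the pairs $(F_i,c_i)$ are pairwise distinct.
\end{corollary}

\begin{proof}
Suppose that $\psi_i=r\psi_j$. As $s\to\infty$, $s/\psi_i$ has the same limit as $sL_i$. By \eqref{eq:limL}, the only pole of this limit is $t=-q_i$. Hence $q_i=q_j$. Since $\psi_i(0,t)=t/q_i$, it follows that $r=1$ and $F_i=F_j$.
\end{proof}

\begin{remark}
The invertibility of $B$ cannot be omitted from (i). If $m=2$ and $a_{12}=b_{21}=1$, the records are independent with law $F_1*F_2$, so $F_1$ and $F_2$ can be exchanged while $A$ and $B$ are kept fixed.
\end{remark}

\section{Inference by moments for the bivariate $\mmpp_m$}\label{sec:moments}

The fitting method of \citet{yera21} is based on moments, and they leave open whether some set of moments characterizes the bivariate $\mmpp_2$. Write $\eta_{jk}=E(T_1^jK_1^k)$.

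\begin{corollary}\label{co:moments}
Up to relabelling, a bivariate $\mmpp_2$ is determined within its class by the moments $\eta_{jk}$ with $j+k\le11$. For $m\ge3$, a generic bivariate $\mmpp_m$ is determined within its class by the $\eta_{jk}$ with $j+k\le6m-1$ and the sign of $E(T_1K_2)-E(K_1T_2)$.
\end{corollary}

\begin{proof}
If these moments agree, the Taylor series of $f-\tilde f$ at the origin has no term of degree below $6m$. The same is then true of $P\tilde P(f-\tilde f)=Q\tilde P-\tilde QP$. By \eqref{eq:PQ} this is a polynomial of degree at most $6m-1$, so it vanishes. Hence $f=\tilde f$, and Theorems \ref{th:two} and \ref{th:generic} apply.
\end{proof}

\begin{remark}
On the basis of experiments, \citet{yera21} suggest that eleven quantities suffice for $m=2$: three moments and the lag-one autocorrelation of each marginal process, together with $\eta_{11},\eta_{12},\eta_{21}$. This cannot hold for all parameter values. On the six-dimensional family defined by $c_1p_1=c_2p_2$, $c_1q_1=c_2q_2$ and $a<b<1$, both marginal processes are Poisson. There the eleven quantities are functions of five: the two Poisson rates and the three joint moments. A continuous map from an open subset of $\mathbb R^6$ to $\mathbb R^5$ is never injective, so two members of the family share all eleven values. Since $a<b$ for both, they are not relabellings of each other, and by Theorem \ref{th:two} their laws differ.
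\end{remark}

\section{Conclusions}\label{sec:concl}

Recording distance together with time changes what can be learned about the hidden chain. The law of one time--distance pair identifies every bivariate $\mmpp_2$, and it identifies almost every bivariate $\mmpp_m$ up to the direction of time. With $2m-1$ consecutive failures, identifiability extends to general sojourn distributions and to transitions of $\map$ type.

Several questions remain. We have not described the exceptional set in Theorem \ref{th:generic}. The number $2m-1$ in Theorem \ref{th:general} and the moment orders in Corollary \ref{co:moments} are not claimed to be minimal. Finally, all the results concern exact laws, and the accuracy of the corresponding estimators on short traces has yet to be studied.

\section*{Appendices}
\appendix

\section{Proof of Theorem \ref{th:two}}\label{ap:two}

Assume that $f=\tilde f$. We have $c_1=1-a$, $c_2=1-b$ and $\phi\propto(bc_1,ac_2)$, so
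\begin{equation}\label{eq:f2}
f=\frac{bc_1^2z_2+ac_2^2z_1+2abc_1c_2}{(bc_1+ac_2)(z_1z_2-ab)} .
\end{equation}
In Steps 1--4 it is assumed that $a,b,\tilde a,\tilde b<1$.

\medskip\noindent\emph{Step 1: a normal form.} Put
\[
\kappa=\frac{c_1c_2}{bc_1+ac_2},\qquad r_1=\frac{bc_1}{c_2},\qquad r_2=\frac{ac_2}{c_1},\qquad y_i=\frac{z_i}{r_i}.
\]
Since $r_1r_2=ab$, equation \eqref{eq:f2} becomes
\begin{equation}\label{eq:normal}
f=\kappa\,\frac{y_1+y_2+2}{y_1y_2-1},\qquad\text{that is,}\qquad
\frac{f}{f+\kappa}=\frac1{1+y_1}+\frac1{1+y_2}.
\end{equation}
Moreover $y_i(0,0)=1/r_i$, $a=r_2(1+r_1)/(1+r_2)$ and $b=r_1(1+r_2)/(1+r_1)$. It therefore suffices to prove that $(\tilde y_1,\tilde y_2)$ is a permutation of $(y_1,y_2)$. By (Z),
\begin{equation}\label{eq:line}
f=-\kappa(y_2+2)\quad\text{on the line } s=-p_1,
\end{equation}
as rational functions of $t$, and likewise with the two states exchanged.

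All the $\alpha_i$ and $\tilde\alpha_i$ are positive, so the poles in \eqref{eq:limf} show that $\{\tilde p_1,\tilde p_2\}=\{p_1,p_2\}$ and $\{\tilde q_1,\tilde q_2\}=\{q_1,q_2\}$. After relabelling $\tilde\R$, either $(\tilde p_i,\tilde q_i)=(p_i,q_i)$ for $i=1,2$, or
\begin{equation}\label{eq:crossed}
p_1\ne p_2,\quad q_1\ne q_2,\quad(\tilde p_1,\tilde q_1)=(p_1,q_2),\quad(\tilde p_2,\tilde q_2)=(p_2,q_1).
\end{equation}

\medskip\noindent\emph{Step 2: \eqref{eq:crossed} is impossible.} Note that $\Pr(T_1=K_1)>0$ if and only if some $\lambda_{i3}$ is positive, and that the same applies to $\tilde\R$.

Suppose first that this probability is positive, say $\lambda_{13}>0$, and let $\xi=(-p_1,-q_1)$. By (Z) and \eqref{eq:crossed}, $\tilde y_1$ and $\tilde y_2$ are regular and vanish at $\xi$. So $f$ is regular at $\xi$, with $f(\xi)=-2\tilde\kappa$.

One of $y_2$ and $1/y_2$ is regular at $\xi$. Indeed, $y_2$ is a polynomial if $\lambda_{23}=0$. Otherwise, $D_2(\xi)=0$ forces $\ell_2=p_1+q_1$, and then $N_2(\xi)=\lambda_{23}p_1q_1\ne0$. By \eqref{eq:line}, $y_2$ stays bounded as $\xi$ is approached along $s=-p_1$. Hence $y_2$ is regular at $\xi$, and its value $\zeta$ there satisfies
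\[
2\tilde\kappa=\kappa(\zeta+2).
\]
By \eqref{eq:N}, the conic $N_1=0$ passes through $\xi$, is smooth there, and meets the lines $s=-p_1$ and $t=-q_1$ nowhere else. Also, $\ell_1+s+t=-\lambda_{13}\ne0$ at $\xi$. Thus $1/y_1=0$ at the points of the conic near $\xi$ other than $\xi$, and at those points \eqref{eq:normal} gives $fy_2=\kappa$. In the limit, $-2\tilde\kappa\zeta=\kappa$. The two equations yield $(\zeta+1)^2=0$ and $\kappa=2\tilde\kappa$. Exchanging $\R$ and $\tilde\R$ gives $\tilde\kappa=2\kappa$, a contradiction.

Suppose now that all the $\lambda_{i3}$ and $\tilde\lambda_{i3}$ vanish. Then $y_i=h_i(p_i+s)(q_i+t)$ with constants $h_i>0$, and similarly for $\tilde y_i$. Compare the two versions of \eqref{eq:line}. The coefficients of $t$ give $\kappa h_2=\tilde\kappa\tilde h_2$. Since $q_1\ne q_2$, the constant terms then give $\kappa\ne\tilde\kappa$. The line $s=-p_2$ gives $\kappa h_1=\tilde\kappa\tilde h_1$, so $h_1h_2\ne\tilde h_1\tilde h_2$. The two denominators in \eqref{eq:normal} are $h_1h_2\Xi-1$ and $\tilde h_1\tilde h_2\Xi-1$, where $\Xi=\prod_i(p_i+s)(q_i+t)$. They are therefore coprime, and $f$ is a polynomial. This is absurd, because $f(0,0)=1$ and $f(s,0)\to0$.

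From now on $(\tilde p_i,\tilde q_i)=(p_i,q_i)$ for $i=1,2$.

\medskip\noindent\emph{Step 3: the case $(p_1,q_1)\ne(p_2,q_2)$.} By symmetry between the coordinates and between the states, assume that $p_1<p_2$. On the line $s=-p_1$ we have $\kappa(y_2+2)=\tilde\kappa(\tilde y_2+2)$. Both $y_2$ and $\tilde y_2$ vanish at $t=-q_2$, so $\kappa=\tilde\kappa$ and $y_2=\tilde y_2$ on this line. By \eqref{eq:L}, this means that
\[
r_2\Big(p_2q_2-\frac{\lambda_{23}\,p_1t}{\ell_2-p_1+t}\Big)=\tilde r_2\Big(p_2q_2-\frac{\tilde\lambda_{23}\,p_1t}{\tilde\ell_2-p_1+t}\Big).
\]
Since $\ell_2,\tilde\ell_2>p_2>p_1$, we may set $t=0$, which gives $r_2=\tilde r_2$. Letting $t\to\infty$ gives $\lambda_{23}=\tilde\lambda_{23}$. Thus $y_2=\tilde y_2$ everywhere, and the second identity in \eqref{eq:normal} yields $y_1=\tilde y_1$.

\medskip\noindent\emph{Step 4: the case $p_1=p_2=p$ and $q_1=q_2=q$.} Now $f=-2\kappa$ on $s=-p$, so $\kappa=\tilde\kappa$. At $t=0$, the second identity in \eqref{eq:normal} has right-hand side $\sum_ir_ip/(s+p+r_ip)$. Its poles determine $\{r_1,r_2\}$, so after relabelling $\tilde r_i=r_i$. Subtracting the two versions of that identity gives
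\[
\sum_{i=1}^2\frac{r_i(L_i-\tilde L_i)}{(1+r_iL_i)(1+r_i\tilde L_i)}=0 .
\]
Since $\lambda_{i3}=p+q-\ell_i$,
\[
L_i-\tilde L_i=\frac{st(p+q+s+t)}{(p+s)(q+t)}\cdot\frac{\tilde\ell_i-\ell_i}{(\ell_i+s+t)(\tilde\ell_i+s+t)} .
\]
Cancel the first factor and set $t=0$ to obtain
\[
\sum_{i=1}^2\frac{r_i(\tilde\ell_i-\ell_i)}{(s+p+r_ip)^2(s+\ell_i)(s+\tilde\ell_i)}=0 .
\]
If one term vanishes, both do, and $\tilde y_i=y_i$ for $i=1,2$. Otherwise $\ell_i\ne\tilde\ell_i$, and the only multiple pole of the $i$-th term is $-p(1+r_i)$. Hence $r_1=r_2$. It follows that $\ell_1+\tilde\ell_1=\ell_2+\tilde\ell_2$ and $\tilde\ell_1-\ell_1=\ell_2-\tilde\ell_2$. So $\tilde\ell_1=\ell_2$ and $\tilde\ell_2=\ell_1$, that is, $(\tilde y_1,\tilde y_2)=(y_2,y_1)$.

\medskip\noindent\emph{Step 5: a state without failures.} By symmetry, it remains to treat $a=1$. Then $\alpha_1=0$, $\alpha_2=c_2$ and $f=c_2z_1/(z_1z_2-b)$.

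Suppose that $\tilde a,\tilde b<1$. Then \eqref{eq:limf} gives $\tilde p_1=\tilde p_2=p_2$, so $f=-2\tilde\kappa\ne0$ on the line $s=-p_2$. But on this line $f=-c_2z_1/b$, which by (Z) vanishes either identically or at $t=-q_1$. This is a contradiction.

Hence, after relabelling, $\tilde a=1$. Now $1/f=(z_2-bL_1)/c_2$. At $t=0$ its polynomial part is $(1+s/p_2)/c_2$, which determines $c_2$ and so $b$. The first limit in \eqref{eq:limf} then determines $\lambda_{23}$, $q_2$ and $\lambda_{21}$, and so $L_2$. Finally, $L_1=(z_2-c_2/f)/b$. \qed

\section{Proof of Theorem \ref{th:generic}}\label{ap:generic}

If $z_1,\dots,z_m$ were independent variables, $\det(Z-A)$ would display all the principal minors of $A$. These generically determine $A$ up to diagonal similarity and transposition \citep{hartfiel,loewy}. Here the $z_i$ depend on two variables only, so the $2^m$ minors are merged into $O(m^2)$ coefficients. The next two lemmas show that generically nothing is lost. The second one compares tangent spaces, a device familiar from the identifiability theory of tensors \citep{chiantini}.

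Throughout, $\mathbb K$ is the field generated over $\mathbb Q$ by the $p_i,q_i,\ell_i$. Let $g_{jk}$ be the entries of $(Z-A)^{-1}$, and let $\T$ be the real span of the functions $g_{jk}$ with $j\ne k$. In the coordinates $(p,q,\ell)$, differentiation of \eqref{eq:L} gives
\[
\frac{\partial L}{\partial p}=\frac{s(\ell+s)}{(p+s)^2(\ell+s+t)},\qquad
\frac{\partial L}{\partial q}=\frac{t(\ell+t)}{(q+t)^2(\ell+s+t)} .
\]
Consequently
\begin{equation}\label{eq:rho}
\frac{\partial z_i}{\partial q_i}=\varrho_i\,\frac{\partial z_i}{\partial p_i},\qquad\text{where}\quad
\varrho_i=\frac{t(\ell_i+t)(p_i+s)^2}{s(\ell_i+s)(q_i+t)^2}.
\end{equation}

\begin{lemma}\label{le:indep}
For a generic bivariate $\mmpp_m$ with $m\ge2$, the following hold.
\begin{enumerate}
\item[(a)] Constants $\beta_{jk}$ satisfy $\sum_{j\ne k}\beta_{jk}g_{jk}=0$ if and only if $\beta_{jk}=(\mu_j-\mu_k)a_{kj}$ for some $\mu_1,\dots,\mu_m$.
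\item[(b)] $\T\cap\varrho_i\T=\{0\}$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=Z-A$ and $\mu=\diag(\mu_j)$. Since $A\mu-\mu A=\mu M-M\mu$, the matrix $M^{-1}(A\mu-\mu A)$ has trace zero. This gives the relations in (a). They form a space of dimension $m-1$, so $\dim\T\le(m-1)^2$.

By symmetry take $i=1$. Consider the $(m-1)^2$ functions $g_{jk}$ ($j<k$) and $g_{kj}$ ($1<j<k$). Both claims follow if these functions and their products with $\varrho_1$ are, all together, linearly independent. After clearing denominators, independence means that some minor of a coefficient matrix is nonzero. These minors are polynomials over $\mathbb K$ in the entries of $A$. By genericity it is enough to prove independence for one matrix $A$ with zero diagonal.

Take $A=\varepsilon A_0$, where $A_0$ has ones above the diagonal and in the positions $(k,1)$, $k>1$, and zeros elsewhere. Expand $M^{-1}$ in powers of $\varepsilon$. For $1<j<k$, the only path of length at most two from $k$ to $j$ in the graph of $A_0$ is $k\to1\to j$. So, as $\varepsilon\to0$,
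\[
\varepsilon^{-1}g_{jk}\to L_jL_k\quad(j<k),\qquad \varepsilon^{-2}g_{kj}\to L_1L_jL_k\quad(1<j<k),
\]
pointwise for $s,t>0$. Linear independence is witnessed by finitely many evaluation points, so it suffices to prove it for these limits and their products with $\varrho_1$.

Let $\mathcal W$ be the span of $1,L_1,\varrho_1,\varrho_1L_1$. On each line $s=-p_j$ with $j>1$, these four functions have poles of orders $0,1,2,3$ at $t=-q_1$, so they are independent on that line. It therefore remains to show that a relation
\begin{equation}\label{eq:relation}
\sum_{1<j<k}w_{jk}L_jL_k+\sum_{j>1}w_jL_j=0,\qquad w_{jk},w_j\in\mathcal W,
\end{equation}
forces all the $w_{jk}$ and $w_j$ to vanish.

Fix $1<j<k$ and consider the four points
\[
(-p_j,-q_k),\quad(-p_j,\,p_j-\ell_k),\quad(-p_k,-q_j),\quad(-p_k,\,p_k-\ell_j).
\]
At each of them, one of the three lines of $D_j=0$ crosses one of the three lines of $D_k=0$. By genericity, no other line of any $D_l=0$ passes through the point, and the functions in $\mathcal W$ are regular there. By \eqref{eq:N}, $N_jN_k\ne0$ there. Multiplying \eqref{eq:relation} by the equations of the two lines and evaluating, we find that $w_{jk}$ vanishes at the four points.

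The determinant of the values of $1,L_1,\varrho_1,\varrho_1L_1$ at these points is a rational function of the parameters over $\mathbb Q$. It is not identically zero: on setting $p_k=p_j$, the four points become arbitrary points of the line $s=-p_j$, on which the four functions are independent. By genericity the determinant is nonzero, so $w_{jk}=0$.

Finally, multiply what remains of \eqref{eq:relation} by $p_j+s$ and restrict to $s=-p_j$. This shows that $w_j$ vanishes on that line, so $w_j=0$.
\end{proof}

\begin{lemma}\label{le:det}
Consider a generic bivariate $\mmpp_m$ with $m\ge3$. Let $\tilde A$ be a real matrix with zero diagonal such that $\det(Z-\tilde A)=\det(Z-A)$ as functions of $(s,t)$. Then $\tilde A$ or $\tilde A^{\top}$ equals $\Gamma^{-1}A\Gamma$ for some invertible diagonal matrix $\Gamma$.
\end{lemma}

\begin{proof}
Let $\Phi(X)=\det(Z-X)$ for matrices $X$ with zero diagonal. Using the coefficients of the polynomial $\Phi(X)\prod_jN_j$ as coordinates, $\Phi$ is a polynomial map defined over $\mathbb K$. Its partial derivative at $A$ with respect to $X_{kj}$ is $-\Phi(A)g_{jk}$. So the image of the differential $d\Phi_A$ is $\Phi(A)\T$.

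Let $Y$ be the Zariski closure of the image of $\Phi$. We use generic smoothness in characteristic zero \citep[III.10.4 and III.10.5]{hartshorne}: on a nonempty Zariski open set, defined over the algebraic closure of $\mathbb K$, the map $d\Phi_X$ is onto the tangent space of $Y$ at $\Phi(X)$. This set contains $A$, whose off-diagonal entries are algebraically independent over $\mathbb K$. Since $\Phi(\tilde A)=\Phi(A)$, the image of $d\Phi_{\tilde A}$ lies in the same tangent space. Hence
\begin{equation}\label{eq:tangent}
\operatorname{im}d\Phi_{\tilde A}\subseteq\Phi(A)\T .
\end{equation}
(The inclusion is obtained over $\mathbb C$, and it holds over $\mathbb R$ because both differentials are real.)

Fix $i$. Let $\Delta_i$ and $\tilde\Delta_i$ be the determinants of $Z-A$ and $Z-\tilde A$ with row and column $i$ deleted. The parameters of $\R$ can be completed to a transcendence basis of $\mathbb R$ over $\mathbb Q$. So there is a derivation $\delta$ of the field $\mathbb R$ with $\delta p_i=1$ that vanishes on all the other parameters of $\R$. Extend it to $\mathbb R(s,t)$ by $\delta s=\delta t=0$. Applying $\delta$ to $\Phi(A)=\Phi(\tilde A)$ gives
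\[
\Delta_i\,\frac{\partial z_i}{\partial p_i}=\tilde\Delta_i\,\frac{\partial z_i}{\partial p_i}+d\Phi_{\tilde A}(\delta\tilde A).
\]
By \eqref{eq:tangent}, the function
\[
u=\frac{\Delta_i-\tilde\Delta_i}{\Phi(A)}\,\frac{\partial z_i}{\partial p_i}
\]
belongs to $\T$. The same argument with $q_i$ in place of $p_i$, together with \eqref{eq:rho}, shows that $\varrho_iu\in\T$. By Lemma \ref{le:indep}(b), $u=0$. Hence $\Delta_i=\tilde\Delta_i$.

Deleting a state leaves a generic model, so the argument can be repeated. It follows that all corresponding principal minors of $Z-A$ and $Z-\tilde A$ agree. Write $\omega_{jkl}=a_{jk}a_{kl}a_{lj}$. The minors of orders two and three give, for distinct indices,
\[
\tilde a_{jk}\tilde a_{kj}=a_{jk}a_{kj},\qquad\tilde\omega_{jkl}+\tilde\omega_{lkj}=\omega_{jkl}+\omega_{lkj}.
\]
The rest is the generic case of the results of \citet{hartfiel} and \citet{loewy}, for which we include an argument. The pairs $(\tilde\omega_{jkl},\tilde\omega_{lkj})$ and $(\omega_{jkl},\omega_{lkj})$ have the same sum and product. Call the triple $\{j,k,l\}$ \emph{kept} if the pairs are equal, and \emph{reversed} if they are equal after an exchange. Exactly one alternative holds, since $\omega_{jkl}\ne\omega_{lkj}$.

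For four indices, say $1,2,3,4$,
\[
\tilde\omega_{123}\,\tilde\omega_{134}\,\tilde\omega_{142}\,\tilde\omega_{243}=\prod_{j<k\le4}\tilde a_{jk}\tilde a_{kj}=\prod_{j<k\le4}a_{jk}a_{kj}.
\]
If $\{1,2,3\}$ were reversed and $\{1,3,4\}$ kept, the left-hand side would be a monomial in the entries of $A$ divisible by $a_{13}^2$, contrary to genericity. So triples that share two indices are of the same kind, and hence all triples are. After transposing $\tilde A$ if necessary, all are kept. Put $\Gamma_{11}=1$ and $\Gamma_{kk}=\tilde a_{1k}/a_{1k}$ for $k>1$. Then $\tilde a_{k1}=a_{k1}/\Gamma_{kk}$, and $\tilde\omega_{1jk}=\omega_{1jk}$ gives $\tilde a_{jk}=a_{jk}\Gamma_{kk}/\Gamma_{jj}$.
\end{proof}

We now prove the theorem. Let $\tilde\R$ be a bivariate $\mmpp$ with at most $m$ states and $\tilde f=f$.

\medskip\noindent\emph{Step 1: the sojourn distributions.} Each limit in \eqref{eq:limf} has $m$ distinct poles. So $\tilde\R$ has $m$ states and all $\tilde\alpha_i>0$. After relabelling, $\tilde p_i=p_i$ and $\tilde q_i=q_{\sigma(i)}$ for some permutation $\sigma$. The residues give
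\[
\tilde\alpha_i\tilde\lambda_{i1}=\alpha_{\sigma(i)}(\ell_{\sigma(i)}-q_{\sigma(i)}),\qquad
\tilde\alpha_i\tilde\lambda_{i2}=\alpha_i(\ell_i-p_i).
\]
Since $\tilde\lambda_{i1}-\tilde\lambda_{i2}=p_i-q_{\sigma(i)}$,
\begin{equation}\label{eq:alpha}
\tilde\alpha_i=\frac{\alpha_{\sigma(i)}(\ell_{\sigma(i)}-q_{\sigma(i)})-\alpha_i(\ell_i-p_i)}{p_i-q_{\sigma(i)}} .
\end{equation}
The first limit in \eqref{eq:limf}, at $t=0$, gives $\sum_i\tilde\alpha_ip_i=\sum_i\alpha_ip_i$. Substitute \eqref{eq:alpha}. The $\alpha_i$ are rational functions of $A$ alone, so by genericity the coefficient of each $\ell_j$ must vanish. For $j=\sigma(i)$ this says that
\[
\frac{p_i}{p_i-q_j}=\frac{p_j}{p_j-q_{\sigma(j)}},\qquad\text{that is,}\qquad p_iq_{\sigma(j)}=p_jq_j .
\]
Hence $i=j$, and $\sigma$ is the identity. Now \eqref{eq:alpha} gives $\tilde\alpha_i=\alpha_i$, the residues give $\tilde\lambda_{i2}=\lambda_{i2}$, and so $\tilde F_i=F_i$ for all $i$.

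\medskip\noindent\emph{Step 2: the determinant.} We claim that $P$ and $Q$ in \eqref{eq:PQ} are coprime. The leading form of a nonconstant factor of $P$ divides $(st(s+t))^m$, so the factor remains nonconstant on the line $s=t$. It is thus enough to show that the resultant of $P(u,u)$ and $Q(u,u)$, with formal degrees $3m$ and $3m-1$, is nonzero.

This resultant is a rational function of $A$ over $\mathbb K$. For $A=\varepsilon(ee^{\top}-I)$ the vector $\phi$ is uniform. As $\varepsilon\to0$, $P$ tends to $\prod_iD_i$, and $Q$ tends to the corresponding numerator of $m^{-1}\sum_iL_i$. By \eqref{eq:N}, $\sum_iL_i(u,u)$ has the $3m$ distinct poles $-p_i$, $-q_i$, $-\ell_i/2$. So the limiting resultant is nonzero, and the claim follows by genericity.

Therefore $P$ divides $\tilde P$. They have the same leading form, so $P=\tilde P$. As $\tilde N_i=N_i$, we obtain $\det(Z-\tilde A)=\det(Z-A)$.

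\medskip\noindent\emph{Step 3: the transition probabilities.} Replacing $\tilde\R$ by $\tilde\R^*$ changes neither $\tilde f$ nor the $\tilde F_i$ and $\tilde\alpha_i$. By Lemma \ref{le:det} we may therefore assume that $\tilde A=\Gamma^{-1}A\Gamma$, and we must show that $\tilde A=A$.

Define nonzero numbers $x_k$ by $(\Gamma\tilde c)_k=x_kc_k$. Since $\tilde\alpha_j=\alpha_j$, we have $(\tilde\phi\Gamma^{-1})_j=\phi_j/x_j$. Thus
\[
0=f-\tilde f=\sum_{j\ne k}\phi_jc_k\Big(1-\frac{x_k}{x_j}\Big)g_{jk}.
\]
By Lemma \ref{le:indep}(a), there are $\mu_1,\dots,\mu_m$ with
\begin{equation}\label{eq:gauge}
\phi_jc_k\,\frac{x_j-x_k}{x_j}=(\mu_j-\mu_k)\,a_{kj},\qquad j\ne k .
\end{equation}
In particular, $x_j=x_k$ if and only if $\mu_j=\mu_k$. Suppose that the $x_k$ are not all equal. Since $m\ge3$, there are distinct indices $j,k,l$ for which one of the following holds.
\begin{itemize}
\item $x_k=x_l\ne x_j$. Then \eqref{eq:gauge} gives $a_{kj}c_l=a_{lj}c_k$.
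\item $x_j,x_k,x_l$ are distinct. Then \eqref{eq:gauge} gives $a_{kj}/a_{jk}=(\phi_jc_kx_k)/(\phi_kc_jx_j)$, and likewise for the pairs $(k,l)$ and $(l,j)$. Multiplying the three identities gives $\omega_{lkj}=\omega_{jkl}$.
\end{itemize}
Both conclusions contradict genericity. So all the $x_k$ have a common value $x$, and
\[
(I-A)\Gamma e=\Gamma(I-\tilde A)e=\Gamma\tilde c=xc=x(I-A)e .
\]
Hence $\Gamma=xI$ and $\tilde A=A$. This proves (i).

\medskip\noindent\emph{Step 4: the direction of time.} Put $U=(I-A)^{-1}$ and $W=\Pi UCU$. Differentiate \eqref{eq:joint} at the origin and use $\phi U=\pi/\nu$ and $UCe=e$. This gives
\[
E(T_1K_2)-E(K_1T_2)=\frac1\nu\sum_{j,k}\frac{W_{jk}-W_{kj}}{p_jq_k}.
\]
If this vanished for a generic model, then $W$, as a rational function of $A$, would be identically symmetric. But take $A=\varepsilon J$, with $J$ the permutation matrix of an $m$-cycle. Then $mW=(1-\varepsilon)(I+2\varepsilon J+O(\varepsilon^2))$, which is not symmetric for $m\ge3$ and small $\varepsilon>0$. So the difference is nonzero. It changes sign under reversal, because reversal exchanges $X_1$ and $X_2$. This proves (ii). \qed

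\section{Proof of Theorem \ref{th:general}}\label{ap:general}

Let $\Psi(\theta)=Z(\theta)-I$ and $\Psi_0=\Psi(1,\dots,1)$. The diagonal entries of $\Psi_0$ are positive. The proof rests on the identity
\begin{equation}\label{eq:inverse}
G(\theta)^{-1}-G(0)^{-1}=B^{-1}\Psi(\theta).
\end{equation}
The passage from equal laws to similar matrices follows the usual rank argument for hidden Markov chains, see \citet{gilbert}, \citet{ito} and \citet{ryden}.

\medskip\noindent\emph{Parts (i) and (ii).} Define
\[
\Lambda(\theta)=
\begin{cases}
(B^{-1}\Psi_0)^{-1}B^{-1}\Psi(\theta)=\Psi_0^{-1}\Psi(\theta)&\text{in case (i)},\\
B^{-1}\Psi(\theta)&\text{in case (ii)}.
\end{cases}
\]
In both cases $\Lambda$ is diagonal, and its diagonal entries are pairwise distinct functions of $\theta$. The unital algebra generated by the $G(\theta)$ contains the inverse of each of its invertible elements. By \eqref{eq:inverse} it contains every $\Lambda(\theta)$, and therefore every diagonal matrix.

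Let $V_n$ be the span of the vectors $G(\theta_1)\cdots G(\theta_k)e$ with $0\le k\le n$. These spaces increase strictly until they stabilize. By the previous paragraph their union is $\mathbb R^m$, so $V_{m-1}=\mathbb R^m$. The same holds for the row vectors $\phi G(\theta_1)\cdots G(\theta_k)$, because $B$ has no zero column and so $\phi$ has positive entries. Using products of length at most $m-1$, form an invertible matrix $O$ from $m$ such rows, and an invertible matrix $R$ from $m$ such columns, the first column being $e$.

Form $\tilde O$ and $\tilde R$ from $\tilde\R$ with the same arguments $\theta_j$. By \eqref{eq:joint} and $(2m-1)$-equivalence,
\[
\tilde O\tilde R=OR,\qquad\tilde O\,\tilde G(\theta)\tilde R=O\,G(\theta)R .
\]
Hence $\tilde\R$ has exactly $m$ states, and $S=R\tilde R^{-1}$ satisfies $\tilde G=S^{-1}GS$ and $Se=e$. In particular $\tilde B$ is invertible, and \eqref{eq:inverse} gives $\Lambda S=S\tilde\Lambda$, where $\tilde\Lambda$ is also diagonal. If $S_{ij}\ne0$, then $\Lambda_{ii}=\tilde\Lambda_{jj}$ as functions. So each column of $S$ has only one nonzero entry. Since $S$ is invertible and $Se=e$, it is a permutation matrix.

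After relabelling, $\tilde G=G$. By \eqref{eq:inverse}, $\tilde BB^{-1}=\tilde\Psi_0\Psi_0^{-1}$ is diagonal. From $\tilde G(0)=G(0)$ we get $I-\tilde A=\tilde BB^{-1}(I-A)$. Comparing diagonals gives $\tilde BB^{-1}=I$. Thus $\tilde B=B$ and $\tilde A=A$, and \eqref{eq:inverse} gives $\tilde\Psi=\Psi$, that is, $\tilde F_i=F_i$ for all $i$.

\medskip\noindent\emph{Part (iii).} Let the two states in question be $1$ and $2$. In both cases $\psi_1$ and $\psi_2$ are proportional. Put $H=\Psi_0^{-1}(I-A)$ and let $H_0$ be its upper left $2\times2$ block. For small $\varepsilon$, let $S$ be block diagonal with blocks
\[
(I_2+\varepsilon H_0)\diag\big((I_2+\varepsilon H_0)^{-1}e\big)\qquad\text{and}\qquad I_{m-2}.
\]
Then $Se=e$, the matrix $S$ commutes with every $\Psi_0^{-1}\Psi(\theta)$, and $S^{-1}HS$ has the same diagonal as $H$. Define
\[
\tilde A=I-\Psi_0S^{-1}HS,\qquad\tilde B=\Psi_0S^{-1}\Psi_0^{-1}BS .
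\]
Then $\tilde A$ has zero diagonal and $(I-\tilde A)e=\tilde Be$. In the diagonal case $S$ commutes with $\Psi_0^{-1}B$, so $\tilde B=B$. By the positivity assumptions, $\{F_1,\dots,F_m;\tilde A,\tilde B\}$ is a representation for small $\varepsilon$. Moreover $Z-\tilde A=\Psi_0S^{-1}\Psi_0^{-1}(Z-A)S$. Hence $\tilde G=S^{-1}GS$ and $\tilde\phi=\phi S$, and by \eqref{eq:joint} this representation is equivalent to $\R$.

The pair $(\tilde A,\tilde B)$ is a rational function of $\varepsilon$. If it is not constant, it takes infinitely many values near $\varepsilon=0$ and the proof is complete.

If it is constant, then $S$ commutes with every $G(\theta)$. For small $\varepsilon\ne0$, the kernel of $S-I$ is $V=\{x:x_1=x_2\}$, because $Se=e$ and $S_{12}\ne0$. So $V$ is invariant under every $G(\theta)$. We now perturb $\R$ in another way. In the positive case, move a small probability from $b_{11}$ to $b_{12}$. In the diagonal case, move it from $a_{31}$ to $a_{32}$. Neither operation changes the action of $A$ and $B$ on $V$. For $x\in V$, the vector $y=G(\theta)x$ lies in $V$ and solves $(Z-A)y=Bx$, so it also solves the perturbed equation. Thus the new matrices $\tilde G(\theta)$ agree with $G(\theta)$ on $V$.

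Both $G(0)$ and $\tilde G(0)$ are stochastic with positive entries, so their powers converge to $e\phi$ and $e\tilde\phi$. Hence $\tilde\phi$ agrees with $\phi$ on $V$. Since $e\in V$, \eqref{eq:joint} shows that each of these infinitely many perturbations is equivalent to $\R$. \qed

\begin{thebibliography}{99}

\bibitem[Blume et~al.(2020)]{blume}
Blume, A., Buchholz, P., Scherbaum, C. (2020). Markovian arrival processes in multi-dimensions. In \emph{Quantitative Evaluation of Systems (QEST 2020)}. Springer.

\bibitem[Chiantini and Ottaviani(2012)]{chiantini}
Chiantini, L., Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. \emph{SIAM Journal on Matrix Analysis and Applications} 33, 1018--1037.

\bibitem[Gilbert(1959)]{gilbert}
Gilbert, E.J. (1959). On the identifiability problem for functions of finite Markov chains. \emph{Annals of Mathematical Statistics} 30, 688--697.

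\bibitem[Hartfiel and Loewy(1984)]{hartfiel}
Hartfiel, D.J., Loewy, R. (1984). On matrices having equal corresponding principal minors. \emph{Linear Algebra and its Applications} 58, 147--167.

\bibitem[Hartshorne(1977)]{hartshorne}
Hartshorne, R. (1977). \emph{Algebraic Geometry}. Springer.

\bibitem[Ito et~al.(1992)]{ito}
Ito, H., Amari, S., Kobayashi, K. (1992). Identifiability of hidden Markov information sources and their minimum degrees of freedom. \emph{IEEE Transactions on Information Theory} 38, 324--333.

\bibitem[Loewy(1986)]{loewy}
Loewy, R. (1986). Principal minors and diagonal similarity of matrices. \emph{Linear Algebra and its Applications} 78, 23--64.

\bibitem[Marshall and Olkin(1967)]{marshall}
Marshall, A.W., Olkin, I. (1967). A multivariate exponential distribution. \emph{Journal of the American Statistical Association} 62, 30--44.

\bibitem[Pemmasani(2026)]{pemmasani}
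Pemmasani, A. (2026). What the occupation law of a finite Markov chain determines: time reversal and principal minors. arXiv:2611.14587.

\bibitem[Pievatolo et~al.(2003)]{pievatolo}
Pievatolo, A., Ruggeri, F., Argiento, R. (2003). Bayesian analysis and prediction of failures in underground trains. \emph{Quality and Reliability Engineering International} 19, 327--336.

\bibitem[Radulescu et~al.(2023)]{radulescu}
Radulescu, O., Grigoriev, D., Seiss, M., Douaihy, M., Lagha, M., Bertrand, E. (2023). Identifying Markov chain models from time-to-event data: an algebraic approach. arXiv:2311.03593.

\bibitem[Ram\'irez-Cobo et~al.(2010)]{ramirez}
Ram\'irez-Cobo, P., Lillo, R.E., Wiper, M.P. (2010). Nonidentifiability of the two-state Markovian arrival process. \emph{Journal of Applied Probability} 47, 630--649.

\bibitem[Ryd\'en(1996)]{ryden}
Ryd\'en, T. (1996). On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. \emph{Journal of Applied Probability} 33, 640--653.

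\bibitem[Telek and Horv\'ath(2007)]{telek}
Telek, M., Horv\'ath, G. (2007). A minimal representation of Markov arrival processes and a moments matching method. \emph{Performance Evaluation} 64, 1153--1168.

\bibitem[Yera et~al.(2019)]{yera19}
Yera, Y.G., Lillo, R.E., Ram\'irez-Cobo, P. (2019). Findings about the BMMPP for modeling dependent and simultaneous data in reliability and queueing systems. \emph{Applied Stochastic Models in Business and Industry} 35, 177--190.

\bibitem[Yera et~al.(2021)]{yera21}
Yera, Y.G., Lillo, R.E., Nielsen, B.F., Ram\'irez-Cobo, P., Ruggeri, F. (2021). A bivariate two-state Markov modulated Poisson process for failure modelling. \emph{Reliability Engineering \& System Safety} 208, 107318. arXiv:2401.15225.

\end{thebibliography}
\end{document}
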